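# Conditional CRPS beyond chains: exact conditions and sharp rates for strict propriety

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional CRPS scores a multivariate forecast through a chosen list of its univariate conditionals. Roordink and Hess proved that it is strictly proper for discrete and for absolutely continuous distributions whenever the list contains a full chain-rule factorization. We replace this hypothesis by a weaker one that is necessary and sufficient, and we extend the conclusion to all distributions with finite first moment, which had been claimed to be impossible. We then turn to mixtures of $m$ Gaussians in $d$ dimensions, on which the score is used in practice. Here, conditioning on $\min\{d-1,\,2\lfloor\log_2 m\rfloor+1\}$ variables is necessary and sufficient. Finally, we make strict propriety quantitative. If all conditionals on at most $c$ variables are scored, with $c$ above a threshold logarithmic in $m$, the excess score dominates the squared total variation distance on mixtures with bounded parameters. The best constant has order exactly $d^{\,c+3-4m}$.

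## 1 Introduction

A distributional regression model returns a probability distribution for a target $Y\in\mathbb R^d$, and is usually fitted by minimizing a scoring rule. For this to recover the distribution of the data, every wrong forecast must have a larger expected score than the right one. This property is called strict propriety [14].

Roordink and Hess [20] introduced Conditional CRPS (CCRPS), which adds up the Continuous Ranked Probability Scores of selected univariate conditionals. Their main theorem gives strict propriety, for discrete or absolutely continuous distributions, if the selection contains a *chain*: for some ordering of the coordinates, each is scored given all earlier ones. The chain version has since been adopted for benchmarking [19].

This theorem leaves three questions open. First, is a chain necessary, and are the restrictions on the distributions needed? Second, a chain conditions on $d-1$ variables, which is numerically awkward, so the networks in [20] condition on only one. How many variables do their Gaussian mixture forecasts require? Third, how strongly is a wrong forecast penalized?

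Which conditionals determine a positive density was studied by Gelman and Speed [13]. Zhang et al. [24] recently treated the Logarithmic Score on finite alphabets without positivity, for selections that are symmetric in the coordinates. Their counterexamples use secret sharing, which Ibinson, Linden and Winter [15] had used to prescribe the relative entropies of all marginals of two distributions.

For Gaussian mixtures, Belkin and Sinha [2] use coordinate projections of dimension polynomial in the number $m$ of components. Logarithmic bounds are known for mixtures of subcubes [5]. Moments up to order $4m-2$ determine a Gaussian mixture [16], and this order is needed [12]. Distances between mixtures have been compared with differences of moments for location mixtures, uniformly in $d$ [7], and for general covariances, in $L^2$ on a compact parameter box [21]. Liu and Moitra [17] prove robust identifiability with a Hölder exponent. These results do not determine the conditioning order or the sensitivity of CCRPS.

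**Contributions**

1. We characterize the selections for which CCRPS is strictly proper, with no assumption on the type or support of the distributions (Theorem 1). This strictly extends Theorem 2 of [20] and refutes the impossibility claim in its Appendix A.4.
2. We find the exact number of conditioning variables needed for mixtures of $m$ Gaussians (Theorem 2).
3. For such mixtures, we strengthen strict propriety to a quadratic lower bound and determine its optimal dependence on the dimension (Theorem 3). No separation of the components and no lower bound on their weights is assumed.

## 2 Strict Propriety

### 2.1 Proper Scoring Rules

A scoring rule $\mathrm S$ is *strictly proper* for a class of distributions if $\mathbb E_{Y\sim P}\,\mathrm S(P,Y)<\mathbb E_{Y\sim P}\,\mathrm S(Q,Y)$ for all $P\ne Q$ in the class. For a univariate distribution function $G$, let $\mathrm{CRPS}(G,y)=\int(G(z)-\mathbf 1\{y\le z\})^2dz$. Tonelli's theorem gives

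$$\mathbb E_{Z\sim F}\,\mathrm{CRPS}(G,Z)=\int F(1-F)\,dz+\int(F-G)^2dz, \tag{1}$$

and the first integral is at most $\mathbb E|Z|$.

### 2.2 Conditional CRPS for Arbitrary Distributions

A *specification* $\mathcal T$ is a set of *terms* $(v,C)$ with $v\in[d]=\{1,\dots,d\}$ and $C\subseteq[d]\setminus\{v\}$. Its *order* is the largest $|C|$. We write $Q_S$ for the marginal of $Q$ on $S$, and $Q_{v|C}(\cdot\mid x)$ for the law of $Y_v$ given $Y_C=x$, with distribution function $F^Q_{v|C}$. The score of [20] is

$$\mathrm{CCRPS}_{\mathcal T}(Q,y)=\sum_{(v,C)\in\mathcal T}\mathrm{CRPS}\big(Q_{v|C}(\cdot\mid y_C),y_v\big).$$

For each $Q$ we fix regular versions of these conditionals. As in [20], a version may be left undefined on a Borel $Q_C$-null set, where the term scores $+\infty$. Our results hold for every such choice.

If $P$ has finite first moment, its own expected score is finite by (1). The expected score of $Q$ under $P$ exceeds it by $D_{\mathcal T}(P,Q)=\sum_{(v,C)\in\mathcal T}D_{v|C}(P,Q)$, where

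$$D_{v|C}(P,Q)=\iint\big(F^P_{v|C}(z\mid x)-F^Q_{v|C}(z\mid x)\big)^2dz\,P_C(dx). \tag{2}$$

The inner integral is read as $+\infty$ where $Q_{v|C}$ is undefined.

A chain identifies the joint distribution by adding one coordinate at a time. One may also drop coordinates along the way.

**Definition 1 (Reachable sets).** The *reachable* sets of $\mathcal T$ form the smallest family of subsets of $[d]$ that contains $\emptyset$, is closed under taking subsets, and contains $C\cup\{v\}$ whenever it contains $C$ and $(v,C)\in\mathcal T$.

**Theorem 1 (Characterization of strict propriety).** *The following are equivalent.*

1. *The set $[d]$ is reachable.*
2. *$\mathrm{CCRPS}_{\mathcal T}$ is strictly proper for all distributions on $\mathbb R^d$ with finite first moment.*
3. *It is strictly proper for finitely supported distributions.*
4. *It is strictly proper for absolutely continuous distributions with bounded support.*

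Sufficiency follows by disintegration, as in prequential forecasting [6]. For necessity, we use the secret sharing device of [15] to hide a bit that exactly the unreachable sets reveal. No term can then detect a change in the probability of that bit. The proof is in Appendices A.1 and A.2.

The condition takes polynomial time to check. Repeatedly mark any term whose conditioning set is empty or lies in $C\cup\{v\}$ for a marked term $(v,C)$. Then $[d]$ is reachable exactly when a term with $|C|=d-1$ gets marked.

### 2.3 Conditional CRPS for Gaussian Mixtures

By Theorem 1, strict propriety for all distributions forces order $d-1$. Much less is needed for the class $\mathcal G_{m,d}$ of mixtures of at most $m$ nondegenerate Gaussians on $\mathbb R^d$. Let $\mathcal T^{(c)}$ consist of all terms with $|C|\le c$.

**Theorem 2 (Exact order for Gaussian mixtures).** *Let $n=\min\{d,\,2\lfloor\log_2m\rfloor+2\}$.*

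1. *If every set of size $n$ is reachable, then $\mathrm{CCRPS}_{\mathcal T}$ is strictly proper for $\mathcal G_{m,d}$.*
2. *If some set of size $n$ lies in $C\cup\{v\}$ for no $(v,C)\in\mathcal T$, then it is not.*

*Hence the least order of a strictly proper specification for $\mathcal G_{m,d}$ is $n-1$, and $\mathcal T^{(n-1)}$ attains it.*

The proof, in Appendix A.3, isolates one component by the halving argument used for partial identification [23]. A parity construction gives the matching lower bound.

### 2.4 Sensitivity to Forecast Errors

Fix $R\ge2$. Let $\mathcal G_{m,d}(R)$ contain the mixtures in $\mathcal G_{m,d}$ whose components $\mathcal N(\mu,\Sigma)$ satisfy

$$\Sigma\succeq R^{-1}I,\qquad \mu_i^2+\Sigma_{ii}\le R\quad\text{for all }i.$$

The upper bound is coordinatewise, so means may have length of order $\sqrt d$ and covariances may have eigenvalues of order $d$. The *sensitivity* of a specification is

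$$\kappa(\mathcal T)=\inf_{P\neq Q\in\mathcal G_{m,d}(R)}\frac{D_{\mathcal T}(P,Q)}{\|P-Q\|_1^2},$$

where $\|P-Q\|_1$ is twice the total variation distance. Put

$$c_m=\min\{4m-3,\ \lfloor\log_{5/4}(2m)\rfloor-1\}.$$

**Theorem 3 (Sharp sensitivity).** *Below, $A$ is a constant that depends only on $m$, $R$ and $c$.*

1. *If all subsets of $[d]$ of size at most $c_m+1$ are reachable, then $\kappa(\mathcal T)>0$. This holds in particular if $\mathcal T$ contains a chain.*
2. *If $c_m\le c<d$, then $\kappa(\mathcal T^{(c)})\ge A^{-1}d^{\,c+3-4m}$.*
3. *For every $c\geq 0$, every specification of order at most $c$ has $\kappa(\mathcal T)\le A\,|\mathcal T|\,d^{\,2-4m}$.*

*Consequently, $\kappa(\mathcal T^{(c)})=\Theta(d^{\,c+3-4m})$ for every fixed $c\ge c_m$.*

Thus the best sensitivity per term at bounded order is $\Theta(d^{\,2-4m})$, and order $O(\log m)$ already achieves it. The sensitivity of the whole sum $\mathcal T^{(c)}$ stays bounded away from zero as $d\to\infty$ exactly when $c\ge4m-3$.

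The proof passes through moments. Appendix B bounds $\|P-Q\|_1$ by the moments up to order $4m-2$, with the correct powers of $d$. Its main step transfers inequalities between real numbers to inequalities between norms of polynomials in arbitrarily many variables. Appendix C bounds these moments by the excess score and gives a matching example.

## 3 Examples

**A specification without a chain.** For $d=3$, take

$$\mathcal T=\{(1,\emptyset),\ (2,\{1\}),\ (3,\{2\}),\ (1,\{2,3\})\}.$$

It contains no chain, but it reaches $\{1\}$, $\{1,2\}$, $\{2\}$, $\{2,3\}$ and $\{1,2,3\}$ in turn. It is therefore strictly proper.

**Partially continuous distributions.** Appendix A.4 of [20] asserts that no specification separates $P=\mathcal N(0,I)$ from the equal mixture $Q$ of $P$ and the law of $(Z,\dots,Z)$, where $Z\sim\mathcal N(0,1)$. The argument takes the conditionals of $Q$ to be standard normal $P$-almost everywhere. However, $Q_{2|\{1\}}(\cdot\mid x)=\frac12\mathcal N(0,1)+\frac12\delta_x$ for almost every $x$. The term $(2,\{1\})$ alone separates the two.

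**The training loss of [20].** That loss is $\mathcal T^{(1)}$, used with $m\in\{1,10\}$. By Theorem 2, it is strictly proper for $\mathcal G_{m,d}$ exactly when $m=1$ or $d\le2$. For $m=1$, Theorem 3 shows that its sensitivity does not decay with $d$. The table gives the required orders for the target dimensions used in [20].

| Target dimension $d$ | 2 | 5 | 6 | 8 | 48 |
|---|---|---|---|---|---|
| Order of a chain | 1 | 4 | 5 | 7 | 47 |
| Least order for $m=1$ | 1 | 1 | 1 | 1 | 1 |
| Least order for $m=10$ | 1 | 4 | 5 | 7 | 7 |

## 4 Conclusion

Conditional CRPS is strictly proper for all distributions with finite first moment exactly when its specification reaches the full set of coordinates. For mixtures of $m$ Gaussians, logarithmically many conditioning variables give strict propriety, and also the best sensitivity per term available at any bounded order, up to a constant.

The constants in Theorem 3 come from compactness arguments and are not explicit. For large $d$, the least order with $\kappa>0$ lies between $2\lfloor\log_2m\rfloor+1$ and $c_m$. We have not determined it exactly.

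## A Proofs of Strict Propriety

### A.1 Sufficiency of reachability

**Lemma 1 (Reachable marginals agree).** *If $D_{\mathcal T}(P,Q)=0$, then $P_S=Q_S$ for every reachable $S$.*

*Proof.* The family $\{S:P_S=Q_S\}$ contains $\emptyset$ and is closed under subsets. Suppose it contains $C$, and let $(v,C)\in\mathcal T$. By (2) and right-continuity, $P_{v|C}(\cdot\mid x)=Q_{v|C}(\cdot\mid x)$ for $P_C$-almost every $x$. Integrating these kernels against $P_C=Q_C$ gives $P_{C\cup\{v\}}=Q_{C\cup\{v\}}$. ∎

So statement 1 of Theorem 1 implies statement 2, which implies statements 3 and 4.

### A.2 Necessity of reachability

Suppose $[d]$ is unreachable. Let $U_1,\dots,U_r$ be the minimal unreachable sets, all of which are nonempty. We use a standard secret sharing scheme [3]. Given $b\in\{0,1\}$, draw for each $i$, independently, a uniform bit vector $(\xi_{ij})_{j\in U_i}$ of parity $b$. Put $Y_j=\sum_{i:j\in U_i}2^i\xi_{ij}$, and let $P^b$ be the law of $Y$.

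A reachable set $S$ contains no $U_i$. It therefore sees only independent uniform bits, and $P^0_S=P^1_S$. An unreachable set $S$ contains some $U_i$, so $b$ is a function of $Y_S$.

Let $P=\frac13P^0+\frac23P^1$ and $Q=\frac23P^0+\frac13P^1$. These are distinct and have the same null sets, so versions play no role. Take $(v,C)\in\mathcal T$.

**Case 1:** $C$ is reachable. Then so is $C\cup\{v\}$. Hence $P$ and $Q$ agree on this set, and $D_{v|C}=0$.

**Case 2:** $C$ is unreachable. Then $y_C$ determines $b$, and both conditionals equal $P^b_{v|C}(\cdot\mid y_C)$. Again $D_{v|C}=0$.

Thus statement 3 fails. Adding independent uniform noise on $[0,1)$ to each coordinate preserves the integer parts, so the same argument shows that statement 4 fails. This proves Theorem 1. ∎

### A.3 Gaussian mixtures

*Part 1 of Theorem 2.* Let $P\ne Q$. Write $P-Q$ as a combination of at most $2m$ distinct Gaussians with nonzero coefficients. While more than one component remains, choose an entry of the mean or covariance on which the remaining components do not all agree. Keep those with the least frequent of the values that occur.

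Each step keeps at most half of the components, so a single one is left after at most $\lfloor\log_2m\rfloor+1$ steps. Each entry involves at most two coordinates. Hence some set $S$ of size $n$ contains all the coordinates used.

The marginal on $S$ of the surviving component differs from that of every other component. Distinct Gaussians are linearly independent [22], so $P_S\ne Q_S$. Lemma 1 gives $D_{\mathcal T}(P,Q)>0$.

*Part 2.* Split the given set $S$ into pairs and at most one singleton. This gives $r=\lceil n/2\rceil\le\lfloor\log_2m\rfloor+1$ blocks. On a pair, let $N^\pm$ be the Gaussian with standard marginals and correlation $\pm\frac12$. On a singleton, let $N^\pm=\mathcal N(\pm1,1)$.

For $\sigma\in\{\pm1\}^r$, form the product of the $N^{\sigma_i}$ with standard normals outside $S$. Let $P$ and $Q$ be the uniform mixtures over $\prod_i\sigma_i=1$ and $\prod_i\sigma_i=-1$. Each has $2^{r-1}\le m$ components, and

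$$P-Q=2^{1-r}\bigotimes_{i=1}^r(N^+-N^-)\otimes\mathcal N(0,I)\ne0.$$

Integrating out any coordinate of $S$ gives zero. So $P$ and $Q$ agree on every $C\cup\{v\}$ with $(v,C)\in\mathcal T$, and $D_{\mathcal T}(P,Q)=0$. Both mixtures lie in $\mathcal G_{m,d}(2)$. ∎

## B Moments of Gaussian Sums

A *Gaussian sum of length $s$* is a signed density $f=\sum_{a=1}^s\lambda_a\mathcal N(\mu_a,\Sigma_a)$ with $\lambda_a\in\mathbb R$ and $\Sigma_a\succ0$. Its moment generating function is

$$\hat f=\sum_a\lambda_ae^{g_a},\qquad g_a(t)=\mu_a^\top t+\tfrac12t^\top\Sigma_at.$$

We write $[H]_j$ for the homogeneous part of degree $j$ of a power series $H$. The letter $A$ denotes a constant that may increase from line to line. We use four published facts.

* **Zeros** [16]. A nonzero combination of $s$ univariate Gaussian densities with distinct variances has at most $2s-2$ real zeros. A bound on the number of sign changes survives pointwise limits. So every univariate Gaussian sum of length $s$, and every pointwise limit of such sums, has at most $2s-2$ sign changes.
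* **Curve selection** [18]. Every point in the closure of a semianalytic set is the value at $0$ of a real analytic arc that lies in the set for small $\varepsilon>0$.
* **Positivstellensatz** (Krivine, Stengle; see [4, Ch. 4]). If a real polynomial $W$ is nonnegative on $\mathbb R^r$, then $\sigma W=W^{2e}+\sigma'$ for some $e\ge1$ and sums of squares of polynomials $\sigma,\sigma'$.
* **Growth** [4, Ch. 2]. A real-valued semialgebraic function on $[1,\infty)$ is eventually bounded by a power of its argument.

Curve selection is used in the following form.

**(CS)** Let $U,V\ge0$ be real analytic near a compact semialgebraic set $K$. If no constant $A$ gives $U\le AV$ on $K$, there is an analytic arc, lying in $K$ for small $\varepsilon\ge0$, along which $U>0$ and $V/U\to0$ as $\varepsilon\downarrow0$.

To see this, apply curve selection to $\{(\theta,\eta):\theta\in K,\ \eta>0,\ V(\theta)<\eta U(\theta)\}$ at a limit point with $\eta=0$.

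### B.1 Degenerating Gaussian sums

The second bound in the next lemma adapts the shifted partial derivative method of Kayal [9], in the form used by Forbes [10].

**Lemma 2 (Leading term of an analytic family).** *Let $f_\varepsilon$ be Gaussian sums of length $s$ on $\mathbb R^n$, not all zero, whose parameters are analytic in $\varepsilon$ on an interval around $0$. Write $f_\varepsilon=\varepsilon^rG+O(\varepsilon^{r+1})$ with $G\ne0$. Then $\int y^\alpha G(y)\,dy\ne0$ for some multi-index $\alpha$ with $|\alpha|\le2s-2$ and at most $\log_{5/4}s$ nonzero entries.*

*Proof.* Each $\varepsilon$-derivative of $f_\varepsilon$ is a sum of polynomials times the component densities. It is therefore bounded by some $Ae^{-|y|^2/A}$ for small $\varepsilon$. So the expansion commutes with taking marginals and moments, and $\varepsilon^{-r}\hat f_\varepsilon\to\hat G\ne0$ coefficientwise. Order monomials by degree and then lexicographically, and let $t^\alpha$ be the smallest monomial of $\hat G$.

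Choose $u\ne0$ with $[\hat G]_{|\alpha|}(u)\ne0$, and let $G^u$ be the image of $G$ under $y\mapsto u^\top y$. It is nonzero and analytic, and it is a pointwise limit of univariate Gaussian sums of length $s$. So it has at most $2s-2$ sign changes. A polynomial $h$ with simple roots at these points and suitable sign has $\int hG^u>0$. All moments of $G^u$ below order $|\alpha|$ vanish, so $|\alpha|\le2s-2$.

Let $w$ be the number of nonzero entries of $\alpha$, and put

$$\Gamma_N=\{\gamma\in\mathbb Z^n:\ \|\gamma\|_1\le N,\ \gamma_i\ge-\min(\alpha_i,1)\text{ for all }i\}.$$

For $\gamma\in\Gamma_N$, let $L_\gamma=t^{\gamma^+}\partial^{\gamma^-}$, where $\gamma^\pm$ are the positive and negative parts. The smallest monomial of $L_\gamma\hat G$ is $t^{\alpha+\gamma}$, so these series are linearly independent. Finitely many coefficients witness this. Hence the $L_\gamma\hat f_\varepsilon$ are also independent for small $\varepsilon\ne0$.

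They lie in $\sum_ae^{g_a}\mathbb R[t]_{\le N}$, so $|\Gamma_N|\le s\binom{N+n}{n}$. Multiplying by $2^{-N}$ and summing over $N\geq0$ gives $2\,(5/2)^w\,2^{n-w}\le s\,2^{n+1}$. That is, $(5/4)^w\le s$. ∎

### B.2 Transferring inequalities to high dimensions

Give real polynomials and power series the Fock (Bombieri) norm, in which the monomials are orthogonal and $\|t^\alpha\|^2=\alpha!$. If $T(t)=\langle\mathbf T,t^{\otimes j}\rangle$ for a symmetric tensor $\mathbf T$, then $\|T\|=\sqrt{j!}\,|\mathbf T|$, where $|\cdot|$ is the Frobenius norm. Symmetrization contracts this norm. Hence homogeneous polynomials whose degrees add up to $n$ satisfy

$$\Big\|\prod_iT_i\Big\|\le\sqrt{n!}\,\prod_i\|T_i\|. \tag{3}$$

In particular, $\|TU\|\le A\|T\|\|U\|$ for polynomials of bounded degree, in any number of variables. The adjoint of multiplication by $T$ is $T(\partial)$.

We need two reverse inequalities. For homogeneous polynomials, the first is Bombieri's [1]. The use of derivations on an ultraproduct is borrowed from Erman, Sam and Snowden [8].

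**Lemma 3 (Products and squares do not cancel).** *For all $N,n$ there is a constant $A$ such that real polynomials of degree at most $N$, in any number of variables, satisfy*

$$\|T\|\,\|U\|\le A\|TU\|,\qquad\sum_{i=1}^n\|T_i\|^2\le A\Big\|\sum_{i=1}^nT_i^2\Big\|.$$

*Proof.* Suppose not, and take a normalized sequence of counterexamples, the $\nu$-th in $d_\nu$ variables. All limits below are along a fixed nonprincipal ultrafilter. Let $\mathcal A$ consist of the sequences of polynomials in $d_\nu$ variables with bounded degree and norm, modulo those whose norm tends to $0$.

By (3), $\mathcal A$ is a graded commutative algebra whose degree-zero part is $\mathbb R$. Each $B\in\mathcal A$ acts on it by $B(\partial)$. The counterexamples yield a relation $TU=0$ or $\sum_iT_i^2=0$ among nonzero elements of $\mathcal A$.

*Claim. For each nonconstant $T\in\mathcal A$ there is a degree-lowering derivation $\delta$ of $\mathcal A$ with $\delta T\ne0$.*

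Let $j\ge1$ be the least degree of a homogeneous $B$ with $B(\partial)T\ne0$. The top homogeneous part of $T$ shows that $j$ exists. Consider the maps $\Phi_\nu:B\mapsto B(\partial)T_\nu$ on forms of degree $j$. Their operator norms tend to some $\beta>0$. Let $B_\nu$ be a unit top right singular vector of $\Phi_\nu$, and put $B=(B_\nu)$ and $\delta=B(\partial)$. Then $\delta T\ne0$.

If $U,V\in\mathcal A$ are homogeneous of positive degrees adding up to $j$, minimality of $j$ gives

$$\beta^2\langle B,UV\rangle=\langle B(\partial)T,\ U(\partial)V(\partial)T\rangle=0.$$

So for $0<i<j$, the tensor $\mathbf B_\nu$, read as a $d_\nu^i\times d_\nu^{j-i}$ matrix, has operator norm tending to $0$.

Leibniz's rule states that

$$B(\partial)(FG)=\sum_{i=0}^j\binom ji\langle\mathbf B,\nabla^iF\otimes\nabla^{j-i}G\rangle.$$

For $0<i<j$, insert the singular value decomposition $\mathbf B_\nu=\sum_l\tau_l\,u_l\otimes v_l$. The $i$-th summand has norm at most

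$$A\max_l\tau_l\sum_l\|\langle u_l,\nabla^iF_\nu\rangle\|\,\|\langle v_l,\nabla^{j-i}G_\nu\rangle\|\le A\max_l\tau_l\,\|F_\nu\|\,\|G_\nu\|\to0.$$

Here we used the Cauchy–Schwarz and Bessel inequalities, together with $\sum_l\|\partial_lF\|^2\le\deg(F)\|F\|^2$. Only $i=0$ and $i=j$ remain, so $\delta$ is a derivation. This proves the claim.

Now choose a relation as above in which the sum of the degrees of the elements is minimal. They cannot all be real constants, so the claim gives a $\delta$ that does not annihilate all of them. The map $e^{u\delta}:\mathcal A\to\mathcal A[u]$ is a ring homomorphism. Apply it to the relation and take leading coefficients in $u$, keeping only the terms of maximal $u$-degree in the case of squares. The result is a relation of the same kind among nonzero elements, with a smaller sum of degrees. This is a contradiction. ∎

**Lemma 4 (Transfer).** *Let $F,G_0,\dots,G_k$ be real polynomials with $F^2\le\sum_jG_j^2$ on $\mathbb R^r$. There is a constant $A$ such that*

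$$\|F(T)\|\le A\sum_j\|G_j(T)\|$$

*for every $r$-tuple $T$ of real polynomials of degree at most two, in any number of variables.*

*Proof.* Apply the Positivstellensatz to $W=\sum_jG_j^2-F^2$ and substitute $T$, which we omit from the notation. This gives

$$\sigma\sum_jG_j^2=\sigma F^2+\sigma'',\qquad\sigma''=W^{2e}+\sigma'.$$

If $\sigma$ vanishes after the substitution, then so does $W$, and we use $\sigma=1$ and $\sigma''=0$ instead. In either case $\sigma\ne0$, and both summands on the right are sums of boundedly many squares of bounded degree. Lemma 3 and (3) give

$$\|\sigma\|\,\|F\|^2\le A\|\sigma F^2\|\le A\Big\|\sigma\sum_jG_j^2\Big\|\le A\|\sigma\|\sum_j\|G_j\|^2.$$

Divide by $\|\sigma\|$. ∎

### B.3 From moments to total variation

In this subsection, each $g_a$ is a real polynomial of degree at most two without constant term, and no constant depends on the number of variables. Define

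$$\rho(g)=\|[g]_1\|+\|[g]_2\|^{1/2},\qquad J_N(H)=\sum_{j\le N}\|[H]_j\|.$$

Then $\rho(g-g')$ is a metric, and $\rho(g(\cdot/\tau))=\rho(g)/\tau$. For $\mathcal I\subseteq[s]$, define polynomials $\phi^{\mathcal I}_n(\lambda,x,z)$ in $3s$ variables by

$$\sum_{a\in\mathcal I}\lambda_ae^{x_au+z_au^2}=\sum_n\phi^{\mathcal I}_nu^n,$$

and put $\phi_n=\phi_n^{[s]}$. Substituting $x_a=[g_a]_1$ and $z_a=[g_a]_2$ turns $\phi_n^{\mathcal I}$ into $[\sum_{a\in\mathcal I}\lambda_ae^{g_a}]_n$.

**Lemma 5 (Separated groups do not cancel).** *Suppose $\rho(g_a)\le1$ for all $a\in[s]$, and $\rho(g_a-g_b)\ge1/s$ whenever $a\in\mathcal I$ and $b\notin\mathcal I$. The case $\mathcal I=[s]$ is allowed. Then, with $A=A(s,N)$,*

$$J_N\Big(\sum_{a\in\mathcal I}\lambda_ae^{g_a}\Big)\le A\,J_{2s-2}\Big(\sum_{a=1}^s\lambda_ae^{g_a}\Big).$$

*Proof.* Fix $n\le N$, and put

$$V=\sum_{j\le2s-2}\phi_j^2,\qquad\Omega=1+|x|^2+|z|^2,\qquad\Pi=\prod_{a\in\mathcal I,\,b\notin\mathcal I}\big((x_a-x_b)^2+(z_a-z_b)^2\big).$$

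For $r\ge1$, let $h(r)\in[0,\infty]$ be the least constant with $(\phi_n^{\mathcal I})^2\le h(r)V$ on the compact set $\{|\lambda|=1,\ \Omega\le r,\ \Pi\ge1/r\}$.

Suppose $h(r)=\infty$, and take the arc given by (CS). Along it, form

$$f^{\mathcal I}_\varepsilon=\sum_{a\in\mathcal I}\lambda_a\mathcal N(x_a,2z_a+2r),\qquad f_\varepsilon=f_\varepsilon^{[s]}.$$

The variances are positive. Up to any given order, the moments of $f_\varepsilon^{\mathcal I}$ and the numbers $\phi_j^{\mathcal I}$ are related by a fixed invertible linear map. The same holds for $f_\varepsilon$ and the $\phi_j$.

Let $e<\infty$ be the order in $\varepsilon$ of $f^{\mathcal I}_\varepsilon$. Since $\Pi>0$ at $\varepsilon=0$, the Taylor coefficients of $f^{\mathcal I}_\varepsilon$ and of $f_\varepsilon-f^{\mathcal I}_\varepsilon$ are polynomial combinations of disjoint sets of Gaussians. Distinct univariate Gaussians are linearly independent over the polynomials, as their decay at $+\infty$ shows. So $f_\varepsilon$ has order at most $e$. By Lemma 2, $V\ge\varepsilon^{2e}/A$ for small $\varepsilon$. But $(\phi_n^{\mathcal I})^2=O(\varepsilon^{2e})$, which contradicts the choice of the arc.

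Thus $h$ is finite. It is nondecreasing, and semialgebraic by the Tarski–Seidenberg theorem. So $h(r)\le Ar^{2p}$ for an integer $p\ge1$. Taking $r=\Omega+1/\Pi$ and using homogeneity in $\lambda$, we obtain on all of $\mathbb R^{3s}$

$$(\Pi^p\phi_n^{\mathcal I})^2\le A\sum_{j\le2s-2}\big((1+\Omega\Pi)^p\phi_j\big)^2.$$

Apply Lemma 4 with constant $\lambda_a$ and with $x_a=[g_a]_1$, $z_a=[g_a]_2$. After this substitution, $\|(1+\Omega\Pi)^p\|\le A$ by (3). Also $\|\Pi^p\|\ge1/A$, by Lemma 3 and the separation. Removing these two factors with (3) and Lemma 3, and summing over $n\le N$, proves the statement. ∎

The next proof uses division with control of norms, as in Françoise and Yomdin [11].

**Lemma 6 (Small groups).** *There are $\rho_0\in(0,\frac12]$ and $A$, depending only on $s$, with the following property. If $\rho(g_a)\le\rho_0$ for all $a$, then $H=\sum_{a=1}^s\lambda_ae^{g_a}$ satisfies $\|H\|\le A\,J_{2s-2}(H)$.*

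*Proof.* By Hilbert's basis theorem, the ideal generated by all the $\phi_n$ is generated by some $\phi_0,\dots,\phi_N$. Take a lexicographic Gröbner basis of it. Give the variables weights $\omega_1\gg\omega_2\gg\dots\gg1$, and let $|\cdot|_\omega$ be the $\ell^1$ norm of the coefficients in which the monomial with exponent $\alpha$ has weight $\omega^\alpha$. Choose the weights so that, in each basis element, the leading term has at least twice the norm of the rest.

Divide $\phi_n$ by this basis. A step that cancels a term of norm $\eta$ lowers the norm of the dividend by at least $\eta/2$, and adds at most $A\eta$ to the norm of a quotient. So the quotients have total norm at most $A|\phi_n|_\omega$. Expressing the basis through $\phi_0,\dots,\phi_N$ gives, for $n>N$,

$$\phi_n=\sum_{j\le N}h_{nj}\phi_j,\qquad|h_{nj}|_\omega\le A|\phi_n|_\omega\le A_1^nn^{-n/2},$$

with $A_1=A_1(s)\ge1$. The last bound is Cauchy's estimate on $|u|=\sqrt n$.

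By taking homogeneous parts, we may assume that $h_{nj}$ does not involve $\lambda$ and has weighted degree $n-j$, where $x_a$ has degree one and $z_a$ degree two. Substituting and using (3), we get

$$\|[H]_n\|\le\sqrt{n!}\,A_1^nn^{-n/2}\sum_{j\le N}\rho_0^{n-j}\|[H]_j\|\le A_1^n\rho_0^{n-N}J_N(H).$$

With $\rho_0=1/(2A_1)$, summing over $n$ gives $\|H\|\le AJ_N(H)$. Lemma 5 with $\mathcal I=[s]$ finishes the proof. ∎

**Lemma 7 (Moment inequality).** *Let $f$ be a Gaussian sum of length $s$ on $\mathbb R^d$, with $\Sigma_a\succeq I$ and $\rho(g_a)\le L$ for all $a$, where $L\ge1$. Put $k=2s-2$. Then, with $A$ depending only on $s$,*

$$\|f\|_1\le A\sum_{j\le k}L^{k-j}\|[\hat f]_j\|.$$

*Proof.* Let $E_\tau(H)=\sum_{j\le k}\tau^{k-j}\|[H]_j\|=\tau^kJ_k(H(\cdot/\tau))$. This is nondecreasing in $\tau$. By (3) and scaling,

$$E_\tau(e^gH)\le A\,E_\tau(H)\quad\text{whenever }\rho(g)\le\tau. \tag{4}$$

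For nonempty $\mathcal I\subseteq[s]$, let $f^{\mathcal I}$ be the corresponding part of $f$. Let $\tau_{\mathcal I}$ be the larger of $\rho_0$ and the $\rho$-diameter of $\{g_b:b\in\mathcal I\}$. For $a\in\mathcal I$, put $H_{\mathcal I,a}=\sum_{b\in\mathcal I}\lambda_be^{g_b-g_a}$. We show by induction on $|\mathcal I|$ that

$$\|f^{\mathcal I}\|_1\le A\,E_{\tau_{\mathcal I}}(H_{\mathcal I,a}). \tag{5}$$

**Case 1:** the diameter is at most $\rho_0$. Let $h$ be the image of $f^{\mathcal I}$ under $y\mapsto\Sigma_a^{-1/2}(y-\mu_a)$, and let $\varphi$ be the standard normal density. Since $|\Sigma_b-\Sigma_a|\le\sqrt2\rho_0^2<1$, all covariances in $h$ are strictly below $2I$. So $h/\varphi\in L^2(\varphi)$. Parseval's identity for Hermite polynomials gives

$$\|f^{\mathcal I}\|_1\le\|h/\varphi\|_{L^2(\varphi)}=\|e^{-|t|^2/2}\hat h\|=\|H_{\mathcal I,a}\circ\Sigma_a^{-1/2}\|\le\|H_{\mathcal I,a}\|.$$

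The last step holds because $\Sigma_a^{-1/2}$ is a contraction. Lemma 6, padded with zero coefficients, now gives (5).

**Case 2:** the diameter $\tau$ exceeds $\rho_0$. The graph on $\mathcal I$ that joins points at distance less than $\tau/|\mathcal I|$ is disconnected. So $\mathcal I$ splits into nonempty sets $\mathcal I_1,\mathcal I_2$ at distance at least $\tau/|\mathcal I|$. Pick $a_i\in\mathcal I_i$. Apply Lemma 5, with length $|\mathcal I|$ and $N=k$, to the polynomials $(g_b-g_a)(\cdot/\tau)$. Together with (4), it gives

$$E_{\tau_{\mathcal I_i}}(H_{\mathcal I_i,a_i})\le E_\tau(H_{\mathcal I_i,a_i})\le A\,E_\tau\Big(\sum_{b\in\mathcal I_i}\lambda_be^{g_b-g_a}\Big)\le A\,E_\tau(H_{\mathcal I,a}).$$

The induction hypothesis and the triangle inequality yield (5).

Finally, $\tau_{[s]}\le2L$ and $H_{[s],a}=e^{-g_a}\hat f$. By (4) and (5), $\|f\|_1\le AE_{2L}(\hat f)\le A\,2^kE_L(\hat f)$. ∎

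## C Proof of the Sensitivity Bounds

Throughout, $k=4m-2$. The mixtures $P,Q$ have densities $p,q$. We put $f=p-q$, a Gaussian sum of length $2m$, and $M_j=\int y^{\otimes j}f(y)\,dy$.

### C.1 Fixed dimension

**Lemma 8 (The score controls moments).** *Let $\mathcal T$ be a specification on $[n]$. Suppose that either*

*(i) all sets of size at most $c_m+1$ are reachable, or*

*(ii) $\mathcal T$ consists of all terms with $|C|=c$, where $c_m\le c<n$.*

*Then $\sum_{j\le k}|M_j|^2\le A\,D_{\mathcal T}(P,Q)$ for all $P,Q\in\mathcal G_{m,n}(R)$, with $A=A(m,n,R)$.*

*Proof.* The parameters of $(P,Q)$ range over a compact semialgebraic set. For a term $(v,C)$, put $S=C\cup\{v\}$ and

$$W_{v|C}(x,z)=\int_{-\infty}^z\big(f_S(x,y)q_C(x)-q_S(x,y)f_C(x)\big)dy.$$

This equals $p_C(x)q_C(x)\,(F^P_{v|C}-F^Q_{v|C})(z\mid x)$. The marginal densities are uniformly bounded, so by (2),

$$V:=\sum_{(v,C)\in\mathcal T}\int_{[0,1]^S}W_{v|C}^2\le A\,D_{\mathcal T}(P,Q).$$

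Both $V$ and $U=\sum_{j\le k}|M_j|^2$ are real analytic in the parameters. It suffices to show $U\le AV$.

Suppose this fails, and take the arc given by (CS). Write $f_\varepsilon=\varepsilon^rG+O(\varepsilon^{r+1})$ with $G\ne0$, and let $q^0>0$ be the density of $Q$ at $\varepsilon=0$. Since $U=O(\varepsilon^{2r})$, we have $V=o(\varepsilon^{2r})$. So the coefficient of $\varepsilon^r$ in each $W_{v|C}$ vanishes on the cube. Differentiating in $z$ and continuing analytically gives

$$G_S/q^0_S=G_C/q^0_C\quad\text{for all }(v,C)\in\mathcal T. \tag{6}$$

Moreover, $G_\emptyset=\int G=0$.

In case (i), equation (6) shows that $G_C=0$ implies $G_S=0$. So all reachable marginals of $G$ vanish. In case (ii), it shows that for $|S|=c+1$ the ratio $G_S/q_S^0$ depends on no coordinate. The ratio is therefore constant, and it is zero because $\int G=0$.

In both cases, all marginals of $G$ on at most $c_m+1$ coordinates vanish. But Lemma 2 with $s=2m$ gives a nonzero moment involving at most $\min\{4m-2,\lfloor\log_{5/4}(2m)\rfloor\}=c_m+1$ coordinates. This is a contradiction. ∎

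### C.2 Lower bounds

Let $P,Q\in\mathcal G_{m,d}(R)$. After multiplying $Y$ by $\sqrt R$, all components have $\Sigma\succeq I$, $|\mu|\le R\sqrt d$ and $|\Sigma|\le\operatorname{tr}\Sigma\le R^2d$. So Lemma 7 applies with $L=2R\sqrt d$. Using $\|[\hat f]_j\|=|M_j|/\sqrt{j!}$ and undoing the scaling, we find

$$\|P-Q\|_1^2\le A\sum_{j\le k}d^{\,k-j}|M_j|^2,\qquad A=A(m,R). \tag{7}$$

Together with Lemma 8(i) for $n=d$, this proves part 1 of Theorem 3.

For part 2, put $n=\max\{k,c+1\}$. Part 1 covers the finitely many $d<2n$, so let $d\ge2n$. The marginals of $P$ and $Q$ on any $n$ coordinates lie in $\mathcal G_{m,n}(R)$. Apply Lemma 8(ii) to them, and sum over all sets of $n$ coordinates.

A term with $|C|=c$ is counted $\binom{d-c-1}{n-c-1}\le d^{\,n-c-1}$ times. An entry of $M_j$ involves at most $j$ coordinates, so it is counted at least $\binom{d-j}{n-j}\ge d^{\,n-j}/A$ times. Therefore

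$$\sum_{j\le k}d^{\,n-j}|M_j|^2\le A\,d^{\,n-c-1}D_{\mathcal T^{(c)}}(P,Q).$$

By (7), $\|P-Q\|_1^2\le A\,d^{\,4m-3-c}D_{\mathcal T^{(c)}}(P,Q)$, which is part 2. ∎

### C.3 Upper bound

For $a=0,\dots,2m-1$, give the Gaussian $\mathcal N\big(0,I+\frac{a}{2md}\mathbf 1\mathbf 1^\top\big)$ the weight $2^{2-2m}\binom{2m-1}{a}$. Let $P$ be the mixture over even $a$, and $Q$ the mixture over odd $a$. Both lie in $\mathcal G_{m,d}(R)$. They differ only in the direction $\mathbf 1/\sqrt d$, where the component variances are $1+a/(2m)$. So $\|P-Q\|_1$ is a positive number that depends only on $m$.

Let $d\ge10(c+1)$ and $|S|\le c+1$. Then $f_S$ is a constant multiple of a finite difference of order $2m-1$ and step $1/(2md)$ of the map $\eta\mapsto\mathcal N(0,I+\eta\mathbf 1\mathbf 1^\top)$ on $\mathbb R^S$. For $0\le\eta\le1/d$, these covariances lie between $I$ and $1.1\,I$. Hence

$$|f_S(y)|\le A\,d^{\,1-2m}e^{-0.4|y|^2},\qquad p_S(y)\ge A^{-1}e^{-0.5|y|^2}.$$

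Any two distribution functions satisfy

$$\int(F-G)^2\le\sup|F-G|\int|F-G|\le\Big(\int(1+|y|)\,|d(F-G)|\Big)^2.$$

For a term with $|C|\le c$, we have $p_C\,(P_{v|C}-Q_{v|C})=f_{C\cup\{v\}}-f_C\,Q_{v|C}$. The first absolute moment of $Q_{v|C}(\cdot\mid x)$ is at most $A(1+|x|)$, and the same holds for $P_{v|C}$. Inserting these bounds in (2) gives

$$D_{v|C}(P,Q)\le A\,d^{\,2-4m}\int(1+|x|)^2e^{-0.3|x|^2}dx\le A\,d^{\,2-4m}.$$

For the finitely many smaller $d$, each $D_{v|C}$ is finite by the same bound on conditional moments, so the estimate holds after enlarging $A$. Summing over $\mathcal T$ proves part 3. Since $|\mathcal T^{(c)}|=O(d^{\,c+1})$, the last assertion of Theorem 3 follows from parts 2 and 3. ∎
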